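# Exact regularity conditions via sections of the epigraph in convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fenchel duality theorem of Boţ, Csetnek, and Wanka combines a quasi-interior condition on the domains of two convex functions with a separation condition on a difference of epigraphs. We determine over which sections of the space the separation condition has to be verified. For arbitrary convex functions with prescribed domains in a separated locally convex space, we characterize the subspaces that suffice. Under the quasi-relative interior condition, every closed subspace of finite codimension does. For lower semicontinuous functions on a Fréchet space, we consider the sections $V+\mathbb R_+y$, where $V$ is a closed subspace and $y$ runs through a convex cone of feasible directions. We prove that these sections suffice for all functions with the prescribed domains if and only if one explicit inclusion holds. The inclusion requires neither an interior point nor a closed affine hull, and under it a single section also gives the dual optimal value when there is a gap. Corresponding results are derived for Lagrange duality.

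**Key words.** convex programming, Fenchel duality, Lagrange duality, quasi-relative interior, value function

**AMS subject classifications.** 90C25, 46A20, 49N15

## 1. Introduction

Strong duality means that a convex optimization problem and its dual have the same optimal value and that the dual is solvable. For the problem $(P_F)$ of minimizing a sum $f+g$ of proper convex functions, the classical regularity conditions concern the set $\Delta=\operatorname{dom}f-\operatorname{dom}g$. For lower semicontinuous functions on a Fréchet space it is enough that $K=\operatorname{cone}\Delta$ be a closed linear subspace (Attouch and Brézis [4], Rodrigues [15]). This often fails when the constraints involve the positive cone of $l^p$ or $L^p$, which led Borwein and Lewis [5] to the quasi-relative interior.

Boţ, Csetnek, and Wanka [7, Theorem 3.5] used this notion in an arbitrary separated locally convex space $X$. Suppose that the optimal value $v(P_F)$ is finite, and put

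$$E=\{(x-x',r)\in X\times\mathbb R:\ f(x)+g(x')-v(P_F)\le r\}.$$

They proved strong duality under the hypotheses $0\in\operatorname{qi}(\Delta-\Delta)$, $0\in\operatorname{qri}\Delta$, and

$$(0,0)\notin\operatorname{qri}\operatorname{co}(E\cup\{(0,0)\}).\tag{1}$$

The first two hypotheses together say that $0\in\operatorname{qi}\Delta$. In their presence (1) is also necessary for strong duality [6]. Characterizations through the closed conic hull of sets such as $E$ were developed by Flores-Bazán and Mastroeni [10] and Zălinescu [17]; see also [3], [8]. They are geometric forms of the bounded steepness criterion for the value function [11], [14].

Since (1) is necessary, it cannot be replaced by a condition that covers more instances with $0\in\operatorname{qi}\Delta$. What can be reduced is the amount to be verified, because (1) involves all perturbations $x-x'\in X$ at once. For a convex cone $M\subseteq X$ we therefore consider separation over the section $M$ only:

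$$(S_M)\qquad (0,-1)\notin\operatorname{cl}\big[\operatorname{cone}E\cap(M\times\mathbb R)\big].$$

If $0\in\operatorname{qri}\Delta$, then $(S_X)$ is equivalent to (1). At the other extreme, $(S_{\{0\}})$ always holds. We ask which sections guarantee strong duality for all functions with given domains, and we answer this in two settings.

The first setting is that of [7], with no completeness or semicontinuity. Theorem 3.3 characterizes the subspaces $V$ for which $(S_V)$ suffices. In particular, the theorem of [7] remains true when $E$ is replaced by $E\cap(V\times\mathbb R)$ for any closed subspace $V$ of finite codimension (Corollary 3.4).

The main result, Theorem 3.6, concerns lower semicontinuous functions on a Fréchet space. Let $V$ be a closed subspace and $Q\subseteq K$ a convex cone. Let $K^\sigma$ be the set of sums of absolutely convergent series with terms in $K$. Then the conditions $(S_{V+\mathbb R_+y})$, $y\in Q$, imply strong duality for all such functions with the given domains if and only if

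$$K^\sigma\subseteq V+Q-K.$$

No uniformity in $y$ is required. Under the hypothesis $0\in\operatorname{qi}\Delta$ of [7], the inclusion becomes $V+Q-K=X$. For $V=X$ it is automatic, and for $V=Q=\{0\}$ it is the Attouch–Brézis condition, so these two known results are the endpoints of one exact criterion. The inclusion also yields a formula for the dual value over a single section.

Several ingredients have earlier sources. Sufficiency for one subspace is a quotient version of classical arguments, and in finite codimension the idea is that of [5]. The space in Lemma 2.5, and the domination of a null sequence by the sum of a series, adapt the technique of Klee and Andô for generating cones (see [1]). Automatic semicontinuity of monotone sublinear functionals, which is close to the case $V=\{0\}$ of Theorem 4.2, was studied by Anger and Lembcke [2]. The formula for the dual value is modeled on the finite-dimensional Theorems 7.5 and 23.3 of [13]. The necessity of classical qualification conditions was investigated by Ernst and Théra [9].

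Section 2 contains the results on general convex functions that we need. Section 3 treats Fenchel duality and gives examples, and section 4 treats problems with cone constraints.

## 2. Preliminary notions and results

Let $Y$ be a separated locally convex space with topological dual $Y^*$. We write co, lin, cl, and cone for the convex hull, linear hull, closure, and conic hull. All cones contain the origin, and $\delta_C$ is the indicator function of $C$. A point $y$ of a convex set $C$ belongs to

- $\operatorname{qri}C$ if $\operatorname{cl}\operatorname{cone}(C-y)$ is a linear subspace;
- $\operatorname{qi}C$ if $\operatorname{cl}\operatorname{cone}(C-y)=Y$;
- $\operatorname{sqri}C$ if $\operatorname{cone}(C-y)$ is a closed linear subspace.

Throughout this section $h:Y\to\overline{\mathbb R}$ is a function with convex epigraph and $h(0)<+\infty$. We put $\Delta=\operatorname{dom}h$ and $K=\operatorname{cone}\Delta$, so that $\operatorname{lin}\Delta=K-K$. Let $\bar h$ be the lower semicontinuous hull of $h$. We use the following standard facts (see [16, Chapter 2]). One has $\bar h^*=h^*$ and $h^{**}(0)=\bar h(0)$. If this value is finite, then $\bar h$ is proper, and $h^*$ attains its infimum exactly when $\partial\bar h(0)\ne\emptyset$.

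**Definition 2.1.** Let $h(0)\in\mathbb R$ and let $M\subseteq Y$ be a convex cone. We call $h$ *calm on* $M$ if there is a continuous seminorm $q$ on $Y$ such that $h(y)\ge h(0)-q(y)$ for all $y\in M$.

By the sandwich theorem, this holds if and only if $h\ge h(0)+y^*$ on $M$ for some $y^*\in Y^*$. In particular, calmness on $Y$ means that $\partial h(0)\neq\emptyset$.

For a linear subspace $V$ of $Y$ put $V_0=V\cap\operatorname{lin}\Delta$, and consider the following condition.

**(A)** $V_0+K=\operatorname{lin}\Delta$, and for every linear functional $\ell$ on $\operatorname{lin}\Delta$ that vanishes on $V_0$ there is $y^*\in Y^*$ with $y^*\le\ell$ on $K$.

**Proposition 2.2.** *If (A) holds, $h(0)\in\mathbb R$, and $h$ is calm on $V$, then $\partial h(0)\ne\emptyset$.*

*Proof.* Choose $y_1^*\in Y^*$ such that $\varphi=h-h(0)-y_1^*$ is nonnegative on $V$. For $y\in\operatorname{lin}\Delta$ let $\psi(y)=\inf_{v\in V_0}\varphi(y+v)$. The function $\psi$ is convex and vanishes on $V_0$, and its domain $\Delta+V_0$ is absorbing in $\operatorname{lin}\Delta$. By the Hahn–Banach theorem there is a linear $\ell\le\psi$ on $\operatorname{lin}\Delta$, and $\ell$ necessarily vanishes on $V_0$. Take $y_2^*\in Y^*$ with $y_2^*\le\ell$ on $K$. Then $y_2^*\le\varphi$ on $\Delta$, so $y_1^*+y_2^*\in\partial h(0)$. ∎

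**Lemma 2.3.** *Suppose that $0\in\operatorname{qri}\Delta$.*

(i) *If $V_0$ is closed and of finite codimension in $\operatorname{lin}\Delta$, then (A) holds and $K\cap V$ is dense in $V_0$.*

(ii) *If $Y$ is metrizable and (A) holds, then $V_0$ is closed and of finite codimension in $\operatorname{lin}\Delta$.*

*Proof.* The hypothesis says that $K$ is dense in $\operatorname{lin}\Delta$.

(i) The image of $K$ in the finite-dimensional space $\operatorname{lin}\Delta/V_0$ is convex and dense, so it is the whole space. Linear functionals vanishing on $V_0$ are continuous on $\operatorname{lin}\Delta$ and extend continuously to $Y$. This gives (A).

Choose $k_j^\pm\in K$ whose classes are $\pm e_j$, where $(e_j)$ is a basis of the quotient. If a net in $K$ converges to $v\in V_0$, its classes tend to zero. Adding suitable nonnegative multiples of the $k_j^\pm$, with coefficients tending to zero, gives a net in $K\cap V_0$ that converges to $v$.

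(ii) Let $\ell$ vanish on $V_0$, and choose $y_1^*,y_2^*\in Y^*$ with $y_1^*\le\ell$ and $y_2^*\le-\ell$ on $K$. Then $y_1^*+y_2^*\le0$ on $K$, so by density it vanishes on $\operatorname{lin}\Delta$. Hence $\ell=y_1^*$ on $\operatorname{lin}\Delta$.

Thus all linear functionals vanishing on $V_0$ are continuous, and $V_0$ is closed in $\operatorname{lin}\Delta$. If its codimension were infinite, there would be a null sequence in $\operatorname{lin}\Delta$ that is linearly independent modulo $V_0$. A linear functional equal to $0$ on $V_0$ and to $1$ on this sequence would be discontinuous. ∎

For the rest of the section, $Y$ is a Fréchet space whose topology is given by seminorms $q_1\le q_2\le\cdots$, and $V$ is a closed subspace. We define

$$K^\sigma=\Big\{\sum_{n=1}^\infty z_n:\ z_n\in K,\ \sum_{n=1}^\infty q_k(z_n)<\infty\ \ \forall k\Big\}.$$

Clearly $K\subseteq K^\sigma\subseteq\operatorname{cl}K$.

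**Lemma 2.4.** *If $0\in\operatorname{qri}\Delta$, then $K^\sigma=\operatorname{cl}K=\operatorname{cl}\operatorname{lin}\Delta$.*

*Proof.* Let $y\in\operatorname{cl}K$. Since $\operatorname{cl}K$ is a linear subspace, we can choose successively $z_n\in K$ with $q_n(y-z_1-\dots-z_n)\le2^{-n}$. Then $q_{n-1}(z_n)\le2^{2-n}$ for $n\ge2$, so the series converges absolutely to $y$. ∎

Let $W$ be another Fréchet space and $\pi:W\to Y$ a continuous linear map. Let $\Phi:W\to\overline{\mathbb R}$ be proper, convex, and lower semicontinuous, with $\Phi(0)\in\mathbb R$. Choose seminorms $p_1\le p_2\le\cdots$ defining the topology of $W$ such that $q_k\circ\pi\le p_k$, and put

$$W_k=\{w:\Phi(w)\le\Phi(0)+1,\ p_k(w)\le1\},\qquad V_k=\{v\in V:q_k(v)\le1\},$$

$$B_k=\pi(W_k-W_k)+V_k,\qquad Z=V+\operatorname{lin}\pi(\operatorname{dom}\Phi).$$

The sets $W_k$ are closed, convex, decreasing, and contain $0$. Each $B_k$ is absolutely convex and absorbing in $Z$. Its Minkowski functional $\rho_k$ satisfies $q_k\le3\rho_k$ on $Z$ and $\rho_k\le q_k$ on $V$.

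**Lemma 2.5.** *With the seminorms $\rho_k$, the space $Z$ is a Fréchet space continuously embedded in $Y$.*

*Proof.* Only completeness needs proof. It suffices to show that $\sum u_n$ converges in $Z$ whenever $u_n\in2^{-n}B_n$. Write $u_n=2^{-n}(\pi(a_n-b_n)+v_n)$ with $a_n,b_n\in W_n$ and $v_n\in V_n$.

The series $\sum2^{-n}a_n$ converges in $W$. For every $N\geq0$, its tail over $n>N$ lies in $2^{-N}W_{N+1}$, because $W_{N+1}$ is closed and convex. The same holds for the $b_n$, and for the $v_n$ with $V_{N+1}$ in place of $W_{N+1}$. Hence $\sum u_n$ converges in $Y$ to some $u\in B_1$, and $u-\sum_{n\le N}u_n\in2^{-N}B_{N+1}$. ∎

In the next theorem the lower limits are taken as $t\downarrow0$ and $v\to0$ in $V$, with $v=0$ allowed.

**Theorem 2.6.** *Let $Q\subseteq K$ be a convex cone and put $d=h^{**}(0)$. Suppose that*

$$h\circ\pi\le\Phi,\qquad K^\sigma\subseteq Z,\qquad\pi(\operatorname{dom}\Phi)\subseteq V+Q-K.$$

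*Then there is $\bar y\in\Delta\cap(V+Q)$ such that*

$$d=\liminf_{t\downarrow0,\ v\to0}h(t(\bar y+v)),\tag{2}$$

*and such that, when $d\in\mathbb R$, the function $h^*$ attains its infimum if and only if*

$$\liminf_{t\downarrow0,\ v\to0}\frac{h(t(\bar y+v))-d}{t}>-\infty.\tag{3}$$

*Consequently, if $h(0)\in\mathbb R$ and $h$ is calm on $V+\mathbb R_+y$ for every $y\in Q$, then $\partial h(0)\neq\emptyset$.*

*Proof.* For every $\bar y$, the lower limit in (2) is at least $\bar h(0)=d$. If $d\in\mathbb R$ and $h^*(y^*)=-d$, then $h\ge d+y^*$, which gives (3). We construct $\bar y$ for which the reverse assertions hold. Call the situation *singular* if $d\in\mathbb R$ and $h^*$ does not attain its infimum.

*Step 1.* We find $w_n\in Y$, $r_n\in\mathbb R$, and $t_n>0$ such that

$$h(w_n)\le r_n,\qquad r_n\to d,\qquad t_n\to0,\qquad z_n:=w_n/t_n\to0,$$

and, in the singular situation, $(r_n-d)/t_n\to-\infty$.

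If the situation is not singular, take real numbers $r_n>d$ tending to $d$, and $t_n=1/n$. Since $\bar h(0)=d$, there are $w_n$ with $h(w_n)<r_n$ and $q_n(w_n)<n^{-2}$.

In the singular situation $\bar h$ is not calm on $Y$. For each $n$ there are therefore $w\in Y$ and $\varepsilon_n>0$ with $\bar h(w)\le d-\varepsilon_n$ and $q_n(w)<\varepsilon_n/n^2$. By convexity we may multiply $w$ and $\varepsilon_n$ by a common factor in $(0,1]$, so we may assume $\varepsilon_n\le1/n$. Choose $w_n$ with $h(w_n)<d-\varepsilon_n/2$ and $q_n(w_n)<\varepsilon_n/n^2$. Then $r_n=d-\varepsilon_n/2$ and $t_n=\varepsilon_n/n$ have the required properties.

*Step 2.* We show that a subsequence of $(z_n)$ tends to zero in $Z$. Note that $z_n\in K$. Passing to a subsequence, assume that $q_n(z_n)\le2^{-n}$. Then

$$T\theta=\sum_n\theta_n2^nz_n$$

defines a continuous operator $T:l^1\to Y$. It maps $l^1_+$ into $K^\sigma\subseteq Z$, so it maps $l^1$ into $Z$. By Lemma 2.5 and the closed graph theorem, $T:l^1\to Z$ is continuous. Thus $(2^nz_n)$ is bounded in $Z$, and $z_n\to0$ in $Z$.

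*Step 3.* Passing to a further subsequence, assume that $z_n\in2^{-n}B_n$. Write

$$z_n=2^{-n}\pi(a_n-b_n)+v_n,\qquad a_n,b_n\in W_n,\quad v_n\in2^{-n}V_n.$$

Then $v_n\to0$. Put $y_0=\pi(\sum_i2^{-i}a_i)\in\pi(W_1)$. We have

$$y_0+v_n-z_n=\pi\Big(\sum_{i\ne n}2^{-i}a_i+2^{-n}b_n\Big)\in\pi(W_1),$$

so $h(y_0+v_n-z_n)\le\Phi(0)+1$ for all $n$.

By hypothesis there is $k\in K$ with $y_0+k\in V+Q$. Choose $s\in(0,1)$ so small that $k'=sk/(1-s)\in\Delta$, and set

$$\bar y=s(y_0+k)=sy_0+(1-s)k'\in\Delta\cap(V+Q).$$

By convexity there is $c\in\mathbb R$ such that $h(\bar y+sv_n-sz_n)\le c$ for all $n$.

*Step 4.* Let $\tau_n=t_n/(s+t_n)$, so that $\tau_n\to0$ and $\tau_nsz_n=(1-\tau_n)w_n$. Then

$$\tau_n(\bar y+sv_n)=(1-\tau_n)w_n+\tau_n(\bar y+sv_n-sz_n).$$

Hence $h(\tau_n(\bar y+sv_n))\le(1-\tau_n)r_n+\tau_nc$. The right-hand side tends to $d$, which proves (2). In the singular situation we also obtain

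$$\frac{h(\tau_n(\bar y+sv_n))-d}{\tau_n}\le s\,\frac{r_n-d}{t_n}+c-d\to-\infty,$$

so (3) fails, as required.

For the last assertion, choose $y\in Q$ with $\bar y\in V+y$. Calmness on $V+\mathbb R_+y$ gives $h(t(\bar y+v))\ge h(0)-tq(\bar y+v)$ for all $t>0$ and $v\in V$. By (2), $d=h(0)$. Then (3) holds, so $h^*$ attains its infimum $-h(0)$, that is, $\partial h(0)\ne\emptyset$. ∎

## 3. Fenchel duality

Let $X$ be a separated locally convex space, and let $f,g:X\to\overline{\mathbb R}$ be proper convex functions with $\operatorname{dom}f\cap\operatorname{dom}g\ne\emptyset$. Consider

$$(P_F)\quad\inf_{x\in X}\{f(x)+g(x)\},\qquad\qquad(D_F)\quad\sup_{x^*\in X^*}\{-f^*(-x^*)-g^*(x^*)\}.$$

The value function

$$h(y)=\inf\{f(x)+g(x'):x-x'=y\}$$

is convex, and its domain is $\Delta=\operatorname{dom}f-\operatorname{dom}g$. The objective of $(D_F)$ at $x^*$ equals $-h^*(-x^*)$. Thus $v(P_F)=h(0)$ and $v(D_F)=h^{**}(0)$. When $v(P_F)\in\mathbb R$, strong duality is equivalent to $\partial h(0)\ne\emptyset$.

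**Lemma 3.1.** *Let $v(P_F)\in\mathbb R$ and let $M$ be a convex cone. Then $(S_M)$ holds if and only if $h$ is calm on $M$. In particular, strong duality implies $(S_M)$ for every $M$.*

*Proof.* We have

$$\{(y,r):r>h(y)-h(0)\}\subseteq E\subseteq\{(y,r):r\ge h(y)-h(0)\}.$$

If $h\ge h(0)-q$ on $M$, then $\operatorname{cone}E\cap(M\times\mathbb R)$ lies in the closed set $\{(y,r):r\ge-q(y)\}$, which does not contain $(0,-1)$.

Conversely, $(S_M)$ gives a continuous seminorm $q$ such that $(y,-1)\notin\operatorname{cone}E$ whenever $y\in M$ and $q(y)<1$. Suppose that $h(y)-h(0)<-\varepsilon<-q(y)$ for some $y\in M$ and some $\varepsilon$. Then $\varepsilon>0$, $(y/\varepsilon,-1)\in\operatorname{cone}E$, and $q(y/\varepsilon)<1$, a contradiction. ∎

For the necessity proofs we need functions with prescribed domains. Let $f_0,g_0$ be proper convex functions with intersecting domains $C_1,C_2$. Translating both by the same vector changes neither $\Delta$ nor the value function, so we may assume that $0\in C_1\cap C_2$. Then $K=\operatorname{cone}C_1-\operatorname{cone}C_2$. Put

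$$F=\max\{f_0-f_0(0)-1,\,0\},\qquad G=\max\{g_0-g_0(0)-1,\,0\}.\tag{4}$$

These are nonnegative convex functions with domains $C_1$ and $C_2$, and they are lower semicontinuous if $f_0$ and $g_0$ are. For each $x\in\operatorname{cone}C_1$ one has $F(tx)=0$ for all small $t\ge0$, and likewise for $G$.

**Lemma 3.2.** *Let $M$ be a convex cone with $K\not\subseteq M-K$. Then there are proper convex functions $f,g$ with domains $C_1,C_2$ such that $v(P_F)=0$, $h\ge0$ on $M$, and strong duality fails. They are lower semicontinuous if $f_0,g_0$ are.*

*Proof.* Since $M-K$ is a convex cone, some element of $C_1$ or of $-C_2$ lies outside it. The two cases are symmetric, so let $c\in C_1\setminus(M-K)$. Define

$$f(x)=F(x)+\inf_{0\le s\le1}\{F(x-sc)-\sqrt s\},\qquad g=G.$$

Then $f$ is proper and convex with domain $C_1$. It is lower semicontinuous if $F$ is, because $[0,1]$ is compact.

Let $x-x'=y\in M$ with $x'\in C_2$. If $x-sc\in C_1$ for some $s>0$, then $y-sc\in\Delta$, and so $c\in M-K$, which is excluded. Hence $f(x)+g(x')\ge0$. This shows that $h\ge0$ on $M$, and $h(0)=0$ follows by taking $x=x'=0$. On the other hand, $h(tc)\le f(tc)\le-\sqrt t$ for small $t>0$, so $\partial h(0)=\emptyset$. ∎

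The first characterization uses no topological assumptions on the functions.

**Theorem 3.3.** *Let $C_1,C_2$ be intersecting convex subsets of a separated locally convex space $X$, let $\Delta=C_1-C_2$, and let $V$ be a linear subspace. The following statements are equivalent:*

(i) *Condition (A) holds.*

(ii) *For all proper convex $f,g$ with domains $C_1,C_2$ and $v(P_F)\in\mathbb R$, the condition $(S_V)$ implies strong duality.*

*If $X$ is metrizable and $0\in\operatorname{qri}\Delta$, they hold if and only if $V\cap\operatorname{lin}\Delta$ is closed and of finite codimension in $\operatorname{lin}\Delta$.*

*Proof.* Proposition 2.2 and Lemma 3.1 show that (i) implies (ii).

Assume (ii), and assume as above that $0\in C_1\cap C_2$. Lemma 3.2, with $f_0=\delta_{C_1}$, $g_0=\delta_{C_2}$, and $M=V$, shows that $K\subseteq V-K$. Therefore $-K\subseteq V_0+K$, and so $V_0+K=\operatorname{lin}\Delta$.

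Let $\ell$ be a linear functional on $\operatorname{lin}\Delta$ that vanishes on $V_0$. Take $f=\ell$ on $C_1$ and $g=-\ell$ on $C_2$, with the value $+\infty$ elsewhere. Then $h=\ell$ on $\Delta$, so $(S_V)$ holds. By (ii), $\ell$ has a continuous linear minorant on $\Delta$, and hence on $K$. This proves (i).

The last assertion follows from Lemma 2.3. ∎

In the language of [7] we obtain the following result. The case $V=X$ contains [7, Theorem 3.5].

**Corollary 3.4.** *Let $f,g$ be proper convex functions on a separated locally convex space, with $v(P_F)\in\mathbb R$ and $0\in\operatorname{qri}\Delta$. Let $V$ be any closed subspace of finite codimension. Then strong duality holds if and only if*

$$(0,0)\notin\operatorname{qri}\operatorname{co}\big[(E\cap(V\times\mathbb R))\cup\{(0,0)\}\big].\tag{5}$$

*Proof.* By Lemma 2.3(i), Theorem 3.3, and Lemma 3.1, strong duality is equivalent to $(S_V)$. Condition (5) says that the closed convex cone $N=\operatorname{cl}[\operatorname{cone}E\cap(V\times\mathbb R)]$ is not a linear subspace. Since $(0,1)\in N$, the condition $(S_V)$ implies (5). If $(S_V)$ fails, then $N$ contains $\{0\}\times\mathbb R$, so $N=\operatorname{cl}(K\cap V)\times\mathbb R$. This is a linear subspace by Lemma 2.3(i). ∎

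For lower semicontinuous functions on a Fréchet space, much smaller sections may suffice. The linear counterexample used in Theorem 3.3 need not be lower semicontinuous, and the next lemma provides a substitute.

**Lemma 3.5.** *Let $X$ be a Fréchet space, let $f_0,g_0$ be lower semicontinuous, and let $V$ be a closed subspace with $K^\sigma\not\subseteq V+\operatorname{lin}\Delta$. Then there are proper convex lower semicontinuous functions $f,g$ with domains $C_1,C_2$ such that*

(a) *$v(P_F)=0$, and this value is attained;*

(b) *$(S_{V+N})$ holds for every finite-dimensional subspace $N$;*

(c) *strong duality fails.*

*Proof.* With $F,G$ from (4), apply the construction of section 2 to

$$W=X\times X,\quad\pi(a,b)=a-b,\quad\Phi(a,b)=F(a)+G(b),\quad p_k(a,b)=q_k(a)+q_k(b).$$

Then $Z=V+\operatorname{lin}\Delta$.

Suppose that each $\rho_k$ were bounded on $K$ by a multiple of some $q_m$. An absolutely convergent series with terms in $K$ would then converge in the complete space $Z$, contrary to the hypothesis. Hence there are an index $k$ and points $z_n\in K$ with $\rho_k(z_n)>n^2q_n(z_n)$. Normalize them so that $\rho_k(z_n)=n$. Then $z_n\to0$ in $X$.

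Weakly bounded subsets of the normed space $Z/\ker\rho_k$ are bounded. So there is a linear functional $\ell$ on $Z$, with $|\ell|\le\rho_k$, that is unbounded on $(z_n)$. After a change of sign and passage to a subsequence, we have $\ell(z_n)\to-\infty$.

Since $K=\operatorname{cone}C_1-\operatorname{cone}C_2$, for sufficiently small $t_n>0$ we can write $t_nz_n=a_n-b_n$ with

$$F(a_n)=G(b_n)=0,\qquad\rho_n(a_n)\le2^{-n},\qquad\rho_n(b_n)\le2^{-n}.$$

For $\theta$ in the compact convex set $\Theta=[0,1]^{\mathbb N}$, let $a(\theta)=\sum_n\theta_na_n$. This series converges in $Z$, uniformly in $\theta$. Thus $a:\Theta\to X$ and $\ell\circ a:\Theta\to\mathbb R$ are continuous and affine.

Let $\gamma$ be the Minkowski functional of the closed convex set $\{x:F(x)\le1,\ q_k(x)\le1\}$, which is contained in $B_k$. The function $\gamma$ is sublinear and lower semicontinuous, its domain is $\operatorname{cone}C_1$, and $|\ell|\le\gamma$ there. Define

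$$f(x)=F(x)+\min_{\theta\in\Theta}\{\gamma(x-a(\theta))+\ell(a(\theta))\}.$$

This function is convex and bounded below. It is lower semicontinuous because $\Theta$ is compact, and the choice $\theta=0$ shows that its domain is $C_1$. From $\ell\le\gamma$ and $F\ge0$ we get $f\ge\ell$ on $C_1$. Taking for $\theta$ the origin and the unit vectors, we obtain $f(0)=0$ and $f(a_n)=\ell(a_n)$.

The same construction with $G$, $b_n$, and $-\ell$ gives a function $g$ with domain $C_2$ such that $g\ge-\ell$ on $C_2$, $g(0)=0$, and $g(b_n)=-\ell(b_n)$. Consequently,

$$h\ge\ell\ \text{ on }\Delta,\qquad h(0)=f(0)+g(0)=0,\qquad h(t_nz_n)=t_n\ell(z_n).$$

This proves (a). Any $x^*\in\partial h(0)$ would satisfy $\langle x^*,z_n\rangle\le\ell(z_n)\to-\infty$. This is impossible because $z_n\to0$, so (c) holds.

Finally, let $N$ be finite-dimensional. We have $|\ell|\le q_k$ on $V$, and $V$ is closed and of finite codimension in $(V+N)\cap Z$. Hence $\ell$ is continuous on $(V+N)\cap Z$ for the topology of $X$, and this restriction extends to an element of $X^*$. Since $h=+\infty$ outside $Z$, the function $h$ is calm on $V+N$. Lemma 3.1 gives (b). ∎

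We can now state the main result.

**Theorem 3.6.** *Let $X$ be a Fréchet space, and let $C_1,C_2$ be intersecting sets, each of which is the domain of a proper convex lower semicontinuous function. Denote by $\mathcal F$ the class of all pairs $(f,g)$ of such functions with domains $C_1,C_2$. Put $\Delta=C_1-C_2$ and $K=\operatorname{cone}\Delta$. For a closed subspace $V$ and a convex cone $Q\subseteq K$, the following statements are equivalent:*

(i) $K^\sigma\subseteq V+Q-K$.

(ii) *For every $(f,g)\in\mathcal F$ there is $\bar y\in\Delta\cap(V+Q)$ such that (2) holds with $d=v(D_F)$ and, when this value is finite, $(D_F)$ has an optimal solution if and only if (3) holds.*

(iii) *For every $(f,g)\in\mathcal F$ with $v(P_F)\in\mathbb R$, strong duality holds if and only if $(S_{V+\mathbb R_+y})$ holds for each $y\in Q$.*

*If $0\in\operatorname{qri}\Delta$, then (i) is equivalent to $\operatorname{cl}\operatorname{lin}\Delta\subseteq V+Q-K$. If $0\in\operatorname{qi}\Delta$, it is equivalent to $V+Q-K=X$.*

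*Proof.* Assume (i), and fix $x_0\in C_1\cap C_2$. Put

$$W=X\times X,\qquad\pi(a,b)=a-b,\qquad\Phi(a,b)=f(x_0+a)+g(x_0+b).$$

Then $h\circ\pi\le\Phi$, $\pi(\operatorname{dom}\Phi)=\Delta$, and $Z=V+\operatorname{lin}\Delta$. Since

$$\Delta\subseteq K^\sigma\subseteq V+Q-K\subseteq Z,$$

Theorem 2.6 applies and gives (ii).

Statement (ii) implies (iii) by Lemma 3.1 and the last paragraph of the proof of Theorem 2.6.

Assume (iii). Lemma 3.2 with $M=V+Q$ shows that $K\subseteq V+Q-K$. The right-hand side is a convex cone that also contains $V$ and $-K$, so it contains $V+\operatorname{lin}\Delta$. Lemma 3.5 shows that $K^\sigma\subseteq V+\operatorname{lin}\Delta$. Together these give (i).

The last two assertions follow from Lemma 2.4. ∎

For $V=\{0\}$ the theorem shows that the least dimension of the sections needed is zero, one, or infinite.

**Corollary 3.7.** *In the setting of Theorem 3.6, consider the pairs in $\mathcal F$ with $v(P_F)\in\mathbb R$.*

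(a) *Strong duality holds for all of them if and only if $0\in\operatorname{sqri}\Delta$.*

(b) *Separation over every ray implies strong duality for all of them if and only if $K^\sigma\subseteq\operatorname{lin}\Delta$.*

(c) *If the inclusion in (b) fails, then even separation over every finite-dimensional subspace is insufficient.*

*Proof.* For (a), take $V=Q=\{0\}$. The inclusion $K^\sigma\subseteq-K$ makes $K$ a linear subspace, and this subspace is closed by Lemma 2.4. Conversely, a closed subspace $K$ satisfies the inclusion. For (b), take $V=\{0\}$ and $Q=K$, noting that separation over a ray not contained in $K$ is automatic. Assertion (c) follows from Lemma 3.5. ∎

*Remark* 3.8. (a) If $0\in\operatorname{qri}\Delta$, the inclusion in Corollary 3.7(b) says that the affine hull of $\Delta$ is closed. In general it is weaker, since it also holds whenever $K$ is closed. For instance, let $C_1=-C_2$ be the cone of nonnegative nonincreasing sequences in $l^2$. Then $K=C_1$ is closed. Its linear hull is dense but not closed, because it contains all finitely supported sequences and consists of sequences of bounded variation.

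(b) Suppose that $\Delta$ is relatively compact and $0\in\operatorname{qi}\Delta$. Then condition (i) makes the Fréchet space $X/V$ $\sigma$-compact, and hence finite-dimensional. For such domains, the finite codimension in Corollary 3.4 cannot be relaxed, even for lower semicontinuous functions.

In the next example the first two hypotheses of [7, Theorem 3.5] hold, and both $V$ and $Q$ play a role.

*Example* 3.9. Let $X=L^2[0,1]\times l^2$, $e=(4^{-n})_{n\geq1}$, and $B=\{x\in L^2:|x|\le1\text{ a.e.}\}$. Take

$$C_1=B\times l^2_+,\qquad C_2=B\times(e-l^2_+).$$

Then $K=L^\infty\times\{y\in l^2:y\ge-\lambda e\text{ for some }\lambda\ge0\}$. This cone is dense, so $0\in\operatorname{qi}\Delta$. The subspace $\operatorname{lin}\Delta=L^\infty\times l^2$ is not closed. Hence the Attouch–Brézis condition fails, and finite-dimensional sections do not suffice.

Let $R^\perp$ be the orthogonal complement of the Rademacher functions $r_n$ in $L^2$. For $\alpha\in l^2$, Khintchine's inequality shows that $\sum\beta_nr_n\mapsto\sum\alpha_n\beta_n$ is continuous for the $L^1$ norm. By the Hahn–Banach theorem, $\alpha$ is the sequence of Rademacher coefficients of a bounded function. Thus $R^\perp+L^\infty=L^2$.

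With $V=R^\perp\times\{0\}$ and $Q=\{0\}\times l^2_+$ we obtain $V+Q-K=X$. For all lower semicontinuous functions with these domains, it is therefore enough to verify separation over the sections $R^\perp\times\mathbb R_+y$, $y\in l^2_+$. Each of them has infinite codimension in both factors. The section $V$ alone does not suffice, since $V-K\ne X$.

Theorem 3.6 does not extend to all complete barrelled spaces.

*Example* 3.10. Let $X$ be the space of finitely supported sequences $(y_0,y_1,\dots)$, with its finest locally convex topology and unit vectors $e_n$. Let $g=\delta_{\{0\}}$. For $y\ge0$ put

$$f(y)=-\max\Big\{\sum_{n\ge1}ns_n:\ s_n\ge0,\ s_n^2\le y_n,\ \sum_{n\ge1}s_n\le y_0\Big\},$$

and put $f(y)=+\infty$ otherwise. This convex function is lower semicontinuous on each finite-dimensional subspace. It is therefore lower semicontinuous, because in countable dimension the finite topology is the finest locally convex one [12].

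Here $h=f$ and $K-K=X$, so the inclusion in (i) holds with $V=\{0\}$ and $Q=K$. If $y\ge0$ is supported in $\{0,\dots,N\}$, then $h(ty)\ge-Nty_0$ for $t\geq0$. Thus $h$ is calm on every ray. However, $h(se_0+s^2e_n)\le-ns$ for $s>0$. A linear minorant $\ell$ of $h$ would satisfy $\ell(e_0)\le-n$ for every $n$, so strong duality fails.

We close the section with the problem involving a continuous linear operator $A:X\to Y$:

$$(P_A)\quad\inf_{x\in X}\{f(x)+g(Ax)\},\qquad\qquad(D_A)\quad\sup_{y^*\in Y^*}\{-f^*(-A^*y^*)-g^*(y^*)\}.$$

Here $f$ and $g$ are proper convex functions on $X$ and $Y$, and $(P_A)$ is assumed feasible. Put $h(y)=\inf_x\{f(x)+g(Ax-y)\}$ and $K=\operatorname{cone}(A(\operatorname{dom}f)-\operatorname{dom}g)$.

**Theorem 3.11.** *Let $X,Y$ be Fréchet spaces and let $f,g$ be lower semicontinuous. Let $V\subseteq Y$ be a closed subspace and $Q\subseteq K$ a convex cone such that $K^\sigma\subseteq V+Q-K$. Then (2) holds with $d=v(D_A)$ for some $\bar y\in V+Q$. If $v(P_A)\in\mathbb R$, strong duality holds if and only if $h$ is calm on $V+\mathbb R_+y$ for each $y\in Q$.*

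*Proof.* The objective of $(D_A)$ at $y^*$ is $-h^*(-y^*)$. Fix a feasible point $x_0$, and apply Theorem 2.6 with $W=X\times Y$, $\pi(a,b)=Aa-b$, and $\Phi(a,b)=f(x_0+a)+g(Ax_0+b)$. ∎

## 4. Lagrange duality

Let $S$ be a nonempty set, $Y$ a separated locally convex space, and $C\subseteq Y$ a convex cone with dual cone $C^*$. As in [7], let $f:S\to\mathbb R$ and $g:S\to Y$ be such that $(f,g)(S)+\mathbb R_+\times C$ is convex. Consider

$$(P_L)\quad\inf\{f(x):x\in S,\ g(x)\in-C\},\qquad\qquad(D_L)\quad\sup_{\lambda\in C^*}\inf_{x\in S}\{f(x)+\langle\lambda,g(x)\rangle\},$$

and assume that $(P_L)$ is feasible. The value function

$$h(y)=\inf\{f(x):x\in S,\ g(x)\in y-C\}$$

is convex, with domain $g(S)+C$. The number $-h^*(-\lambda)$ equals the dual objective if $\lambda\in C^*$, and $-\infty$ otherwise. Hence $v(P_L)=h(0)$ and $v(D_L)=h^{**}(0)$.

Proposition 2.2 and Lemma 2.3(i) immediately give the following sharpening of [7, Theorem 4.2].

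**Theorem 4.1.** *Suppose that $v(P_L)\in\mathbb R$ and $0\in\operatorname{qri}(g(S)+C)$, and let $V$ be a closed subspace of finite codimension. Then strong duality holds if and only if $h$ is calm on $V$.*

In a Fréchet space, closedness of the ordering cone can replace lower semicontinuity of the data.

**Theorem 4.2.** *Let $Y$ be a Fréchet space, $C$ a closed convex cone, and $V$ a closed subspace.*

(a) *Suppose that $V+C-C=Y$. Then (2) holds with $d=v(D_L)$ for some $\bar y\in V+C$. If $v(P_L)\in\mathbb R$, strong duality holds if and only if $h$ is calm on $V+\mathbb R_+y$ for each $y\in C$.*

(b) *Suppose that $V+C-C$ is dense in $Y$ but different from $Y$. Then there is a problem $(P_L)$ with $v(P_L)=0$ and $v(D_L)=-\infty$ whose value function is calm on $V+\mathbb R_+y$ for every $y\in Y$.*

*Proof.* (a) Let $\bar x$ be feasible. Then $h\le f(\bar x)$ on $C$. Apply Theorem 2.6 with $W=Y$, $\pi$ the identity, $\Phi=f(\bar x)+\delta_C$, and $Q=C$. Here $Z=Y$, so all its hypotheses hold.

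(b) Choose a nonzero linear functional $\ell$ that vanishes on $V+C-C$. It is discontinuous. Take $S=Y$, $g(x)=x$, and $f=\ell$. Then $h=\ell$, which is continuous on each subspace $V+\mathbb Ry$ but has no continuous affine minorant on $Y$. ∎

*Remark* 4.3. Equality constraints are covered by taking $Y=Y_1\times Y_2$, $C=C_0\times\{0\}$, and $V=\{0\}\times Y_2$, where $Y_1,Y_2$ are Fréchet spaces and $C_0$ is a closed convex cone with $C_0-C_0=Y_1$. The perturbations of the equality constraints are then tested together, while those of the inequality constraints are tested one direction at a time.

The last example shows that $\bar y$ cannot simply be taken to be the direction supplied by a quasi-interior Slater point.

*Example* 4.4. Let $Y=l^2$, $C=l^2_+$, $V=\{0\}$, and

$$S=\Big\{(x,r)\in l^1_+\times[0,1]:\sum_{n\ge1}x_n\le1\Big\},\quad f(x,r)=r-\sum_{n\ge1}x_n,\quad g(x,r)=(2^{-n}x_n-4^{-n}r)_{n\ge1}.$$

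With $e=(4^{-n})$ we have $g(0,1)=-e\in-\operatorname{qri}C$. For $t\ge0$, the inequality $g(x,r)\le te$ gives $\sum x_n\le r+t$. Hence $v(P_L)=0$ and $h(te)\ge-t$, so $h$ is calm along $e$.

Now take $\bar y=(2^{-n})$. For $r=0$, the constraint $g(x,0)\le t\bar y$ requires only $x_n\le t$ for all $n$. Thus $h(t\bar y)=-1$ for every $t>0$. Since $h\ge-1$ everywhere, $v(D_L)=-1$. The direction $\bar y$ gives the whole duality gap, as in (2), while the Slater direction does not detect it.
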